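# The Diversity-Multiplexing Tradeoff of TE-QKD: Finite and Infinite Diversity with a Few Public Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Qahtani, Li, and Boutros showed that a short code can turn the diversity $1/2$ of time-entanglement quantum key distribution (TE-QKD) into infinite diversity. We determine what the best protocol can do. Alice and Bob observe the real-valued arrival times of $L$ photon pairs under Gaussian jitter, at signal-to-noise ratio (SNR) $\gamma$. Their public discussion, which is all the eavesdropper sees, has at most $M$ possible transcripts. They want a secret key of $\frac r2\log_2\gamma$ bits, where $0<r<L$. For fixed $L$ and $M$, we prove that the optimal diversity order is infinite when $r<M-1$, and otherwise equals
$$\frac{M(L-r)}{2(L-M+1)}.$$
The converse covers all interactive randomized protocols, and an explicit one-way protocol with perfect secrecy attains it. Finite diversity thus grows exponentially with the number of public bits. For $M\le L$ we also find the optimal failure probability up to a constant factor in the finite-diversity regime. For long blocks on a circular frame, with $M$ fixed and $L$ between a constant times $\log\Gamma$ and the SNR per bin $\Gamma$, it has order $(L/\Gamma)^{M/2}$. The converse rests on an isoperimetric inequality in codimension $M$.

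## I. Introduction

In TE-QKD, Alice and Bob draw a key from the arrival times of entangled photons. Detector jitter makes their measurements differ, and they remove the differences by public discussion. Boutros and Soljanin [2] found that the uncoded system behaves like a fading channel of diversity $1/2$. Al-Qahtani, Li, and Boutros [1] then discovered that, unlike on a fading channel, a finite code can make the error probability decay exponentially in the SNR. They gave conditions for this to happen with a given linear code, and bounded the coding rate under these conditions.

Their work raises the question of the fundamental limit. How much diversity can a given amount of public communication buy, and when does it become infinite? The answer must depend on the key length, so we ask for a diversity-multiplexing tradeoff in the sense of Zheng and Tse [3]. We do not prescribe the bins, the code, or the direction of communication. In particular, the key need not be the vector of bin numbers.

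Secret key agreement is well understood for long blocks [4]–[6], and in one shot when communication is unrestricted [7]. A secret-key tradeoff is known for Rayleigh fading channels [8], where errors come from outage. For correlated bits and Gaussians, [9]–[11] determine how the agreement probability decays exponentially with the key length. Our regime is different: the transcript is bounded and the *disagreement* probability tends to zero.

The closest earlier results are geometric. Dunkelman et al. [12] showed that $L+1$ messages are necessary and sufficient to round all sufficiently close points of $\mathbb R^L$ consistently, using bounded tiles. Karasev [13] and Matdinov [14] proved that an $M$-coloring of an $n^L$ grid has a monochromatic component of size $\Omega(n^{L-M+1})$. These are zero-error statements. They suggest the threshold $r=M-1$, but do not give the failure probability beyond it. Without communication, the relevant optimal partitions in high dimension are the foams of Kindler et al. [15].

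**Our Main Contributions.** In the Gaussian-jitter model, with an eavesdropper who sees only the transcript, we prove the following.

- We give a finite-SNR lower bound on the failure probability of every protocol. Its constants do not depend on $L$. See Proposition 2.
- We construct explicit protocols whose quantization cells are thin sheets, and whose errors concentrate near a set of codimension $M$. See Proposition 3.
- Our main result is the complete tradeoff for fixed $L$ and $M$, Theorem 1. It follows from the sharper Theorem 2, which also gives the longest key at a prescribed failure probability to within $O(1)$ bits in the finite-diversity regime.
- For fixed $M$ and long blocks on a circular frame, we find the order of the failure probability in both the SNR and the block length. See Theorem 3.

The converse uses Gromov's filling method [16], in the form given by Karasev [13]; see also [17]. We extend it to allow an uncovered set and two length scales, with constants independent of the dimension.

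**Paper Organization.** Section II gives the model, and Section III bounds the performance of syndrome reconciliation. Section IV proves the converse and Section V constructs the protocols. Section VI combines them into the main theorems, and may be read directly after Section II. Section VII gives examples and Section VIII concludes. The Appendix treats frame borders.

## II. Channel Model and Notations

We use the $U$–$X$–$Y$ model of [1], [2], with the frame scaled to unit length. To remove border effects, we take the frame to be the circle $\mathbb T=\mathbb R/\mathbb Z$. For $L$ photon pairs, Alice and Bob observe
$$X=U+Z_1,\qquad Y=U+Z_2\qquad\text{in }\mathbb T^L .$$
Here $U$ is uniform, $Z_1$ and $Z_2$ are $\mathcal N(0,\sigma^2I_L)$, and the three are independent. Thus $X$ is uniform and independent of $Z=Z_2-Z_1$. The SNR is $\gamma=1/\sigma^2$. With $N$ bins per frame, the SNR per bin is $\Gamma=\gamma/N^2$, which is the quantity called $\gamma$ in [1].

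**Definition 1.** In an $(L,M,K)$ protocol, Alice and Bob have private coins and exchange public messages in any number of rounds. The earlier messages determine who speaks next and when the exchange stops. The transcript $T$ takes at most $M$ values. The parties then output keys $K_A,K_B$ in a finite set with at least $K$ elements. The *failure probability* is
$$\varepsilon=P_e+d_{\rm TV}\big(P_{K_AT},\,P_{\rm unif}\times P_T\big),\qquad P_e=\mathbb P(K_A\ne K_B).$$
The protocol is *perfectly secret* if the second term is zero. The infimum of $\varepsilon$ over all $(L,M,K)$ protocols is $\varepsilon^*(L,M,K,\gamma)$.

There is no free abort, so discarded blocks are charged to $\varepsilon$. Public coins would add nothing, since one can fix their best value. Note that $\varepsilon^*\le1$ and that $\varepsilon^*$ is nondecreasing in $K$.

The secret key capacity is $\frac12\log\gamma+O(1)$ per photon [2], which motivates the next definition.

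**Definition 2.** The optimal diversity order at multiplexing gain $r\in(0,L)$ is
$$d^*(r)=-\lim_{\gamma\to\infty}\frac{\log\varepsilon^*(L,M,\gamma^{r/2},\gamma)}{\log\gamma}.$$

Throughout, $\nu=M-1$ and $\log$ is the natural logarithm. We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. The letters $c,C$ denote positive constants that may change from line to line.

## III. The Limits of Syndrome Reconciliation

In [1], Alice sends a syndrome of her bin vector $\hat X=\lfloor NX\rfloor$, and Bob estimates $\hat X$. The following elementary bound serves as our benchmark.

**Proposition 1.** Let $2\le N\le1/\sigma$. Suppose that Alice sends a function of $\hat X$ with $M$ values, and Bob estimates $\hat X$ from it and $Y$. His error probability is at least $c(N\sigma)^L$ if $M<2^L$, and at least $c(N\sigma)^2$ if $M\le L$. Here $c$ depends only on $L$.

*Proof.* There are $\lfloor N/2\rfloor^L$ disjoint blocks of bin vectors of the form $a+\{0,1\}^L$. If $M<2^L$, each block contains two vectors with the same message. They differ in some number $w\le L$ of positions. If $M\le L$, they can be found among $a,a+e_1,\dots,a+e_L$, so that $w\le2$.

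Consider the points of the first bin that are within $\sigma$ of the second bin in each of these $w$ coordinates. They form a set of volume $N^{-L}(N\sigma)^w$. When $Y$ is in this set, both vectors have posterior probability at least $c$, and Bob is wrong for one of them. Summing over the blocks proves the claim. ∎

Multiplexing gain $r$ corresponds to $N=\Theta(\gamma^{r/2L})$. Hence syndrome reconciliation needs at least $L$ public bits for infinite diversity. With $M\le L$ messages, its diversity is at most $1-r/L$.

*Remark.* We do not use the criterion in [1, Theorem 2], which tests the neighbors of the all-zero label. For the error probability averaged over Alice's words, other labels matter too. With the Gray code of [1, Table I], the code $\{000\,000,\ 010\,010\}$ passes that test. Yet the bin vectors $(1,1)$ and $(2,2)$ share a syndrome, so the argument above gives it finite diversity.

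## IV. A Lower Bound for All Protocols

In this section, constants depend only on $M$. We view a transcript as a color and a pair (transcript, key) as a small cell of that color. We show that small, separated cells in $M$ colors must leave part of the torus uncovered.

### A. Filling Small Cycles

We work in the flat torus $\mathcal T=\mathbb T^L\times(\mathbb R/\ell\mathbb Z)^M$. For an integral current $z$, let $\|z\|$ be its mass divided by $\ell^M$, so that $\|\mathcal T\|=1$. We use four standard facts [18], [19].

- **(F1)** A sequence of integral currents with bounded masses and boundary masses has a subsequence converging weakly to an integral current. Mass is lower semicontinuous.
- **(F2)** A top-dimensional cycle is an integer multiple of $\mathcal T$.
- **(F3)** An integral current has a tangent plane of positive integer multiplicity at almost every point of its mass measure.
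- **(F4)** Push a cycle $R$ with mass measure $\mu$ by $x\mapsto x+\epsilon\xi(x)$, where $\xi$ is smooth. Its mass changes by $\epsilon\int\operatorname{div}_R\xi\,d\mu+O(\epsilon^2)$. The cycle itself changes by the boundary of an integral current of mass at most $|\epsilon|\int|\xi^\perp|\,d\mu+O(\epsilon^2)$.

Here $\operatorname{div}_R$ is the tangential divergence and $\xi^\perp$ is the normal component. The next proof combines a variational argument in the spirit of Almgren [20] with Huisken's Gaussian monotonicity computation [21].

**Lemma 1.** Let $\lambda>0$ and $s\ge\ell$. Let $z$ be an integral cycle of codimension $k$, $1\le k\le M$, with
$$\|z\|<2^{-M}s^{-k}(1+1/s)^{-L}e^{-\lambda^2s^2/(16\pi)}. \tag{1}$$
Then $z=\partial F$ for an integral current $F$ with $\|F\|\le\|z\|/\lambda$.

*Proof.* By (F1), some $F$ minimizes $\|z-\partial F\|+\lambda\|F\|$. Put $R=z-\partial F$. Then $\|R\|+\lambda\|F\|\le\|z\|$, so it suffices to show that $R=0$.

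Minimality gives $\|R\|\le\|R+\partial Q\|+\lambda\|Q\|$ for every $Q$. By (F4),
$$\Big|\int\operatorname{div}_R\xi\,d\mu\Big|\le\lambda\int|\xi^\perp|\,d\mu. \tag{2}$$
Suppose that $R\ne0$. Lift it periodically to $\mathbb R^{L+M}$, with the origin at a point given by (F3). By periodization, (2) holds on the lift for rapidly decreasing fields. Put
$$j=L+M-k,\qquad G_t(x)=t^{-j}e^{-\pi|x|^2/t^2},\qquad I(t)=\int G_t\,d\mu .$$
Applying (2) to $\xi=xG_t$ gives
$$tI'(t)=\int\Big(\frac{2\pi|x^\perp|^2}{t^2}G_t-\operatorname{div}_R(xG_t)\Big)d\mu\ \ge\int\Big(\frac{2\pi|x^\perp|^2}{t^2}-\lambda|x^\perp|\Big)G_t\,d\mu\ \ge-\frac{\lambda^2t^2}{8\pi}I(t).$$
By (F3), $\liminf_{t\to0}I(t)\ge1$. Hence $I(s)\ge e^{-\lambda^2s^2/(16\pi)}$.

On the other hand, $\sum_{m\in\mathbb Z}e^{-\pi(x+mb)^2/s^2}\le1+s/b$ for all real $x$ and $b>0$. Summing over periods,
$$I(s)\le\ell^M\|R\|\,s^{-j}(1+s)^L(1+s/\ell)^M\le2^Ms^k(1+1/s)^L\|z\|.$$
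The two bounds on $I(s)$ contradict (1). ∎

### B. A Covering Inequality

**Lemma 2.** There is $c>0$ with the following property. Let $V$ be a finite set of labels, each having one of $M$ colors. For functions $\phi_v:\mathbb T^L\to[0,\infty)$, $v\in V$, put
$$O_v=\{\phi_v>0\},\qquad B=\{x:\phi_v(x)<1\text{ for all }v\}.$$
Let $0<h_0\le h_1\le\min(s,1/\lambda)$, and let $W\subset\mathbb T^L$ be closed. Assume that:

1. sets $O_v$ of the same color are disjoint;
2. each $\phi_v$ is $1/h_0$-Lipschitz, and locally $1/h_1$-Lipschitz outside $W$;
3. $|O_v|\le c(\lambda h_1)^{\nu}(1+1/s)^{-L}e^{-\lambda^2s^2}$ for all $v$.

Then
$$|B|(\lambda h_0)^{-M}+|W|(\lambda h_0)^{-\nu}\ge c. \tag{3}$$

*Proof.* **Step 1: a partition in general position.** Let $W'$ be a small neighborhood of $W$. Put $h(x)=h_0$ on $W'$ and $h(x)=h_1$ elsewhere. Mollify $\phi_v$ and interpolate it on a fine regular triangulation. This gives a piecewise linear $\tilde\phi_v$ with $|\tilde\phi_v-\phi_v|<1/4$ and $|\nabla\tilde\phi_v|\le2/h(x)$.

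Take $\ell=h_1$. Write the points of $\mathcal T$ as $(x,\theta)$, with one coordinate $\theta_t$ for each color $t$. For a label $v$ of color $t$, define
$$g_v(x,\theta)=\tilde\phi_v(x)-\tfrac14-\operatorname{dist}(\theta_t,\ell\mathbb Z)/\ell .$$
Add a label $*$ with a color of its own, and set $g_*=0$ and $O_*=B$. For a nonempty set $\tau$ of labels, let
$$P_\tau=\{g_v=\max\nolimits_{v'}g_{v'}\text{ for all }v\in\tau\},\qquad O_\tau=\bigcap_{v\in\tau}O_v .$$
For $v\in V$, the inequality $g_v\ge0$ implies $\phi_v>0$, and $g_v\le0$ implies $\phi_v<1$. Hence $x\in O_\tau$ on $P_\tau$. In particular, $P_\tau$ is empty unless the labels in $\tau$ have distinct colors.

Add small generic constants to the $\tilde\phi_v$. On every face of a subdivision on which the $g_v$ are affine, each system $g_{v_0}=\dots=g_{v_k}$ then has full rank or no solution. So $P_\tau$ is empty or a polyhedron of codimension $|\tau|-1$. With the usual orientations, as in [13], we obtain chains $P(v_0,\dots,v_k)$, alternating in their arguments, such that
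$$\partial P(\tau)=\sum_vP(\tau,v),\qquad \sum_vP(v)=\mathcal T. \tag{4}$$

**Step 2: the weight of a label.** Let $\tau=\{v_0,\dots,v_k\}$ have distinct colors, with $v_0=*$ if $*\in\tau$. For $i\ge1$, the equation $g_{v_i}=g_{v_0}$ determines the $\theta$-coordinate of the color of $v_i$ as
$$\pm\,\ell\,(\tilde\phi_{v_i}-g_{v_0}-\tfrac14).$$
This is a function of the coordinates not solved for, with gradient at most $5\ell/h(x)$. Thus $P_\tau$ lies in $2^k$ graphs over $O_\tau\times(\mathbb R/\ell\mathbb Z)^{M-k}$, each with area element at most $(6\ell/h(x))^k$. Therefore
$$\|P_\tau\|\le12^k\int_{O_\tau}h(x)^{-k}dx .$$

Define the weight $\omega(v)=\sum_{\tau\ni v}\lambda^{1-|\tau|}\|P_\tau\|$. The sets $O_\tau$ with a given set of colors are disjoint. Also $k\le\nu$ if $*\notin\tau$, and $k\le M$ in all cases. Since $\lambda h(x)\le1$, we get $\omega(*)\le C|B|(\lambda h_0)^{-M}$ and, for $v\in V$,
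$$\omega(v)\le C|O_v|(\lambda h_1)^{-\nu}+C|O_v\cap W'|(\lambda h_0)^{-\nu}+C|O_v\cap B|(\lambda h_0)^{-M}. \tag{5}$$

Let $\eta=c_1(1+1/s)^{-L}e^{-\lambda^2s^2}$. Since $x^ke^{-x^2/2}$ is bounded, we can choose $c_1$, depending only on $M$, so that $M!\lambda^k\eta$ is less than the right side of (1) for $0\le k\le M$. Call $v\in V$ *light* if $\omega(v)\le\eta$. All other labels, including $*$, are *heavy*.

By assumption 3, the first term in (5) is at most $\eta/2$. So the weight of a heavy $v\in V$ is at most twice the sum of the last two terms. Each point lies in at most $M$ of the sets $O_v$, $v\in V$. Hence
$$\sum_{v\text{ heavy}}\omega(v)\le C|B|(\lambda h_0)^{-M}+C|W'|(\lambda h_0)^{-\nu}. \tag{6}$$

**Step 3: the heavy labels have total weight at least $1/M!$.** Consider the tuples $\tau$ that contain a light label. By descending induction on $|\tau|\ge2$, we construct alternating currents $F(\tau)$ with
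$$\partial F(\tau)=z(\tau):=P(\tau)-\sum_vF(\tau,v),\qquad\|F(\tau)\|\le\|z(\tau)\|/\lambda .$$
Start with $F(\tau)=0$ for $|\tau|>M+1$. Suppose that $F$ is defined on all longer tuples. By (4) and antisymmetry,
$$\partial z(\tau)=\sum_{v,v'}F(\tau,v,v')=0 .$$
Unrolling the recursion gives
$$\|z(\tau)\|\le\sum_{\tau'\supseteq\tau}(|\tau'|-|\tau|)!\,\lambda^{|\tau|-|\tau'|}\|P_{\tau'}\|\le M!\,\lambda^{|\tau|-1}\eta . \tag{7}$$
Lemma 1 now supplies $F(\tau)$ for one ordering of $\tau$, and we extend it by antisymmetry.

For a single light label $v$, the same computation shows that $z(v)$ is a top-dimensional cycle with $\|z(v)\|\le M!\eta<1$. It vanishes by (F2). Now sum over the light labels. Terms indexed by two light labels cancel, so
$$\mathcal T=\sum_{v'\text{ heavy}}\Big(P(v')+\sum_{v\text{ light}}F(v,v')\Big).$$
By the first inequality in (7), the term indexed by $v'$ has norm at most
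$$\sum_{\tau'\ni v'}(|\tau'|-1)!\,\lambda^{1-|\tau'|}\|P_{\tau'}\|\le M!\,\omega(v').$$
Hence the left side of (6) is at least $1/M!$. Shrinking $W'$ to $W$ proves (3). ∎

### C. From Protocols to Coverings

**Proposition 2.** There are $c,C_0>0$, depending only on $M$, with the following property. Let $s,\lambda>0$ and $\sigma\le h\le\min(s,1/\lambda)$, and suppose that
$$K(\lambda h)^{\nu}\ge C_0(1+1/s)^Le^{\lambda^2s^2}. \tag{8}$$
Then
$$\varepsilon^*(L,M,K,\gamma)\ge c\min\big\{(\lambda\sigma)^M,\ (\lambda\sigma)^{\nu}e^{-64Lh^2/\sigma^2}\big\}. \tag{9}$$
If $h=\sigma$, then $\varepsilon^*\ge c(\lambda\sigma)^M$.

*Proof.* Fix a protocol with failure probability $\varepsilon$. A label is a pair $v=(t,k)$ of a transcript and a key value, and its color is $t$. Let $p(u)$ be the law of $(T,K_A)$ given $U=u$. For a law $\rho$ on labels, put
$$\operatorname{err}(\rho)=1-\sum_t\max_k\rho_{t,k}=\min_\kappa\rho\{(t,k):k\ne\kappa(t)\},$$
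where $\kappa$ ranges over maps from transcripts to keys. This function is $1$-Lipschitz in total variation.

*Reliability.* Given $U$, the observation and coins of Alice are independent of those of Bob. The event $T=t$ is the intersection of an event on Alice's side and an event on Bob's side. So the two sides remain independent given $(U,T)$, and
$$\mathbb P(K_A=K_B\mid u,t)\le\max_k\mathbb P(K_A=k\mid u,t).$$
It follows that
$$\int\operatorname{err}(p(u))\,du\le P_e\le\varepsilon. \tag{10}$$

*Key length.* Call a label *oversized* if its probability exceeds $2/K$. Under $P_{\rm unif}\times P_T$, every label has probability at most $1/K$. Therefore
$$\mathbb P\big((T,K_A)\text{ is oversized}\big)\le2\varepsilon. \tag{11}$$
The rest of the proof uses only (10) and (11).

*Two scales.* Let $q(u)=\mathbb E\,p(u+hG)$, where $G\sim\mathcal N(0,I_L)$. Comparing shifted Gaussian laws shows that $p$ and $q$ are Lipschitz in total variation, with constants $1/\sigma$ and $1/h$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
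$$p(u+x)(E)\le\sqrt{p(u)(E)}\;e^{|x|^2/\sigma^2} \tag{12}$$
for every set $E$ of labels. Define
$$W=\Big\{\operatorname{err}\big(\tfrac{p+q}2\big)\ge\tfrac1{16}\Big\},\qquad\delta=2^{-12}e^{-64Lh^2/\sigma^2}.$$
Suppose that $\operatorname{err}(p(u))\le\delta$, and let $E$ be the set that attains this minimum. Since $\mathbb P(|G|^2>32L)\le1/32$, inequality (12) gives $q(u)(E)\le1/32+1/64$. Hence $u\notin W$. By (10), $|W|\le\varepsilon/\delta$.

We now use the smoother law $q$ wherever it is safe to do so. Put
$$\chi=\min\Big\{1,\big(16\operatorname{err}(\tfrac{p+q}2)-1\big)_+\Big\},\qquad\rho=\chi p+(1-\chi)q .$$
Then $\rho$ is $17/\sigma$-Lipschitz, and it equals $q$ outside $W$. Where $\chi<1$, we have $\operatorname{err}(\rho)\le2\operatorname{err}(\frac{p+q}2)<1/4$. Where $\chi=1$, we have $\rho=p$. So (10) gives $|\{\operatorname{err}(\rho)>1/4\}|\le4\varepsilon$.

*The covering.* Define
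$$\phi_{t,k}=\Big(4M\Big(\rho_{t,k}-\sum_{k'\ne k}\rho_{t,k'}\Big)-1\Big)_+ .$$
Assumptions 1 and 2 of Lemma 2 hold with $h_0=\sigma/(136M)$ and $h_1=h/(136M)$. Since $\rho\le p+q$, Markov's inequality gives $|O_v|\le8M\,\mathbb P(v)$.

Discard the oversized labels. The remaining ones satisfy $|O_v|\le16M/K$, so assumption 3 follows from (8) when $C_0$ is large. By (11), the discarded sets $O_v$ have total volume at most $16M\varepsilon$.

Finally,
$$\sum_t\max_k\Big(\rho_{t,k}-\sum_{k'\ne k}\rho_{t,k'}\Big)=1-2\operatorname{err}(\rho).$$
So some $\phi_v$ is at least $1$ wherever $\operatorname{err}(\rho)\le1/4$. Consequently $|B|\le(4+16M)\varepsilon$. Inserting the bounds on $|B|$ and $|W|$ into (3) gives (9). If $h=\sigma$, then $h_0=h_1$, and we may apply Lemma 2 with $W$ empty. ∎

## V. Protocols That Meet the Bound

In Sections V-A and V-B, constants may depend on $L$ and $M$.

### A. Bricks and Margins

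The first ingredient is a version of Lebesgue's brick tiling; compare [12]. For $a\in\mathbb Z^\nu$, set $b_{\nu+1}=0$ and $b_k=a_k+b_{k+1}/2$. The *brick* $a$ is $\prod_{k=1}^\nu[b_k-1,b_k)$, and its *color* is $\sum_kka_k\bmod M$. The bricks partition $\mathbb R^\nu$, since a point determines $a_\nu,\dots,a_1$ in turn.

**Lemma 3.** Let $\nu\ge1$.

1. The brick containing $\xi$ can be recovered from its color and any $\xi'$ with $\|\xi'-\xi\|_\infty<2^{-\nu}$.
2. Let $\Lambda=\prod_kn_k\mathbb Z$, where each $n_k$ is a positive multiple of $2M$. Suppose that $\xi$ is uniform modulo $\Lambda$. Given the color of its brick, the class of the brick modulo $\Lambda$ is uniform on $\frac1M\prod_kn_k$ values.

*Proof.* Suppose that $a\ne0$ and $\|b\|_\infty\le1$. At the largest index $l$ with $a_l\ne0$, we have $b_l=a_l=\pm1$. If $b_{k+1}\in(0,1]$, then either $a_k=0$ and $b_k>0$, or $a_k=-1$ and $b_k<0$. The case of negative $b_{k+1}$ is symmetric. So the nonzero entries of $a$ are $\pm1$ and alternate in sign. It follows that $1\le|\sum_kka_k|\le\nu$, and the color of $a$ is not zero.

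Apply this to the difference of two distinct bricks of the same color. Some $|b_k|$ exceeds $1$, and all $b_k$ lie in $2^{1-\nu}\mathbb Z$. The bricks are therefore at sup-distance at least $2^{1-\nu}$, which proves 1).

If $b\in\Lambda$, then $a_k=b_k-b_{k+1}/2\in M\mathbb Z$. So translation by $\Lambda$ preserves bricks and colors. The $\prod_k n_k$ classes are equally likely and form a group. The color is a homomorphism from this group onto $\mathbb Z_M$, which proves 2). ∎

The second ingredient is a family of $M$ rounding rules whose safety margins are exactly independent.

**Lemma 4.** Let $M\le L$. There are maps $Q_j:\mathbb R^L\to\mathbb Z^L$ and $\mathbb Z^L$-periodic, $C$-Lipschitz functions $\mu_j$, for $0\le j\le\nu$, such that:

1. $Q_j(x+a)=Q_j(x)+a$ for $a\in\mathbb Z^L$;
2. $Q_j(x')=Q_j(x)$ whenever $\|x'-x\|_\infty<c\mu_j(x)$;
3. $(\mu_0,\dots,\mu_\nu)$ is uniform on $[0,1]^M$ when $x$ is uniform modulo $\mathbb Z^L$.

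*Proof.* Put $t_i=2\operatorname{dist}(x_i,\mathbb Z)$. Sort these numbers as $t_{(1)}\le\dots\le t_{(L)}$, breaking ties by index. Let $t_{(0)}=0$ and $g_j=t_{(j+1)}-t_{(j)}$.

The map $Q_j$ sends $x_i$ to $\lfloor x_i+\frac12\rfloor$ for the first $j$ coordinates in this order, and to $\lfloor x_i\rfloor$ for the others. This gives 1).

A displacement smaller than $g_j/4$ in sup-norm changes each $t_i$ by less than $g_j/2$. The set of the first $j$ coordinates stays the same. None of them crosses a half-integer, and no other coordinate crosses an integer. So $Q_j$ is unchanged.

It remains to make the margins uniform. The vector $g=(g_0,\dots,g_\nu)$ has density proportional to $(1-R)^{L-M}$ on the simplex $\{g\ge0,\ R\le1\}$, where $R=\sum_jg_j=t_{(M)}$. Let $\Phi$ be the distribution function of $R$. Define
$$g'=\Phi(R)^{1/M}\,g/R,\qquad\mu_j=\sum_{i=0}^\nu\min(g_i',g_j'),$$
with $g'=0$ when $R=0$. Then $g'$ is uniform on the simplex.

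Fix an ordering of the coordinates. On the corresponding part of the simplex, $g'\mapsto\mu$ is linear and sends each vertex $\mathbf 1_S/|S|$ to $\mathbf 1_S$. It therefore maps this part onto the part of the cube with the same ordering. This gives 3).

Finally,
$$\binom LMR^M(1-R)^{L-M}\le\Phi(R),\qquad\Phi'(R)=M\binom LMR^{M-1}(1-R)^{L-M}.$$
Hence $(\Phi^{1/M})'\le\binom LM^{1/M}\le L$. So $\mu_j$ is Lipschitz and $\mu_j\le MLg_j$, which gives 2). ∎

### B. Protocols for Short Blocks

Alice could simply announce the rounding rule with the largest margin. This fails only when all $M$ margins are small. The protocol below does more with the same $M$ messages: it also turns the differences between the margins into key bits.

**Proposition 3.** Let $N,J\ge1$ be integers. There are explicit, perfectly secret, one-way protocols with $M$ messages and the following parameters.

1. If $2\le M\le L+1$: at least $J^\nu$ keys, and $P_e\le Ce^{-c/(J\sigma)^2}$.
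2. If $M\le L$: at least $N^LJ^\nu$ keys, and
$$P_e\le C(N\sigma)^M+Ce^{-c/(NJ\sigma)^2}. \tag{13}$$

*Proof.* For 1), let $\xi=2MJ(X_1,\dots,X_\nu)$ and $n_k=2MJ$. Alice sends the color of the brick containing $\xi$. Her key is the index of its class among the classes of that color. Lemma 3 and a Gaussian tail bound give the claim.

For 2), evaluate the margins at $NX$. Put $m_k=\max_{i\le k}\mu_i$ and, for $1\le k\le\nu$,
$$f_k=\mu_k-m_{k-1},\qquad n_k=2MJ\,4^{\nu-k},\qquad\xi_k=n_kf_k .$$
Alice finds the brick $a$ containing $\xi$ and sends its color. Let $j=j(a)$ be the largest $k$ with $b_k\ge1$, or $0$ if there is none. Her key is the pair
$$\big(\text{index of the class of the brick within its color},\ \ Q_j(NX)\bmod N\big).$$
Bob computes $\xi'$ from $NY$ in the same way. He decodes the brick by Lemma 3, reads $j$ from it, and computes $Q_j(NY)$. When $M=1$ there is no brick, and $j=0$.

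*Secrecy.* Given $\mu_0,\dots,\mu_{k-1}$, the variable $f_k$ is uniform modulo $1$. So $\xi$ is uniform modulo $\Lambda$, and Lemma 3 applies to the first part of the key. The brick depends only on the fractional part of $NX$. Given that fractional part, $Q_j(NX)\bmod N$ is uniform by Lemma 4. The key is therefore uniform and independent of the message.

*The selected rule is safe.* We claim that $\mu_j\ge m_\nu/2$. We have $m_k-m_{k-1}=(f_k)_+$. Also $\mu_j=m_j$, because either $j=0$ or $f_j\ge0$.

If $a=0$, then all $f_k<0$, and $\mu_0=m_\nu$. Otherwise let $l$ be the largest index with $a_l\ne0$. Then $f_k<0$ for $k>l$, so $m_\nu=m_l$. If $a_l\ge1$, then $j=l$ and the claim holds. If $a_l\le-1$, then $j<l$ and $f_l<-1/n_l$, so that $m_\nu=m_{l-1}>1/n_l$. Since $f_k<1/n_k$ for $k>j$,
$$m_\nu-\mu_j\le\sum_{k<l}\frac1{n_k}\le\frac1{3n_l}\le\frac{m_\nu}3 .$$
This proves the claim.

*Errors.* We have $\|\xi'-\xi\|_\infty\le CNJ\|Z\|_\infty$. So the second term of (13) bounds the probability that Bob decodes a wrong brick. If he decodes the right brick but obtains a wrong key, then Lemma 4 and the claim give $\max_i\mu_i\le CN\|Z\|_\infty$. Given $Z$, this has probability at most $(CN\|Z\|_\infty)^M$. Averaging over $Z$ gives the first term of (13). ∎

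### C. A Protocol for Long Blocks

To obtain the right dependence on $L$, Alice chooses the best of $M$ random foams. The construction of a single foam by rejection sampling is due to Kindler et al. [15].

**Proposition 4.** For all integers $L,M,N\ge1$, there is a perfectly secret one-way protocol with $M$ messages, $N^L$ keys, and $P_e\le C(\sqrt L\,N\sigma)^M$. Here $C$ depends only on $M$.

*Proof.* Write $x=NX$ and $NY=x+\zeta$, where $\zeta\sim\mathcal N(0,\beta^2I_L)$ and $\beta=\sqrt2N\sigma$. We may assume $L\beta^2\le1$, since otherwise the key $\lfloor NX\rfloor$ suffices. Put $n=2M+2$ and $b(t)=(\frac14-\operatorname{dist}(t,\mathbb Z))_+$. Let $\alpha$ be the probability density on $\mathbb T$ proportional to $(b+\beta)^n$, and let $w(x)=\prod_i\alpha(x_i)$.

A foam is a sequence of independent uniform points $(z,V)$ in $[0,1)^L\times[0,\max w]$. Say that $x$ *accepts* $(z,V)$ if $V\le w(x-z)$. Let $z(x)$ be the first center accepted by $x$, and let $Q(x)$ be the integer vector nearest to $x-z(x)$. Define
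$$\psi(x)=\mathbb P_\zeta\big(z(x+\zeta)\ne z(x)\big).$$
Draw $M$ independent foams. Alice sends the first index $j$ that minimizes $\psi_j(x)$. The keys are $Q_j(x)$ and $Q_j(x+\zeta)$, modulo $N$. The message depends only on the fractional part of $x$, so secrecy is perfect for every choice of foams.

If the selected center does not change, an error requires one of two events. Either $\|\zeta\|_\infty\ge1/4$, or a coordinate of some $x-z_j(x)$ is at distance at least $1/4$ from $\mathbb Z$. The vector $x-z_j(x)$ has density $w$ modulo $\mathbb Z^L$. So these events have probability at most $CL\beta^n\le C\beta^M$.

Averaged over the foams, the selected center changes with probability
$$\mathbb E\min_j\psi_j(x)\le\mathbb E\prod_j\psi_j(x)^{1/M}=\big(\mathbb E\,\psi(x)^{1/M}\big)^M. \tag{14}$$
Let $\delta(z,V)$ be the probability, over $\zeta$, that exactly one of $x$ and $x+\zeta$ accepts $(z,V)$. Then $\psi(x)$ is at most the sum of $\delta$ over the sample points up to the first one accepted by $x$. The mean number of these points is $\max w$. By subadditivity of $t^{1/M}$ and Wald's identity,
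$$\mathbb E\,\psi(x)^{1/M}\le\iint\delta(z,V)^{1/M}\,dV\,dz .$$
Let $S(z)$ be the $L^n$ norm, over $\zeta$, of $w(x+\zeta-z)-w(x-z)$. Since $n\ge2M$, Markov's inequality gives
$$\delta(z,V)^{1/M}\le\min\Big\{1,\ \frac{S(z)^2}{(V-w(x-z))^2}\Big\}.$$
The integral over $V$ is at most $4S(z)$. By Jensen's inequality,
$$\mathbb E\,\psi(x)^{1/M}\le4\Big\|\prod_{i=1}^LR_i-1\Big\|_n,\qquad R_i=\frac{\alpha(t_i+\zeta_i)}{\alpha(t_i)},$$
where the $t_i$ are independent with density $\alpha$.

The $R_i$ are independent with mean $1$, and
$$|R_i-1|\le\frac{n|\zeta_i|}{b(t_i)+\beta}\Big(1+\frac{|\zeta_i|}\beta\Big)^{n-1}.$$
Since $\mathbb E(b(t_i)+\beta)^{-n}\le C$, we get $\|R_i-1\|_n\le C\beta$.

Rio's inequality [22] states that $\|A+A'\|_n^2\le\|A\|_n^2+(n-1)\|A'\|_n^2$ whenever $\mathbb E[A'\mid A]=0$. Apply it inductively to the partial products, and to the partial products minus $1$. This gives
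$$\Big\|\prod_iR_i-1\Big\|_n^2\le(1+C\beta^2)^L-1\le CL\beta^2 .$$
So (14) is at most $C(\sqrt L\beta)^M$. Finally, fix foams that perform at least as well as the average. ∎

## VI. The Optimal Tradeoff

### A. The Failure Probability of Short Blocks

For $M\le L$, define
$$D=L-M+1,\qquad\Delta=\log\frac{\gamma^{L/2}}K,\qquad K_0=\Big(\frac\gamma{\log\gamma}\Big)^{\nu/2}.$$
Up to an additive constant, $\Delta$ is the gap between the mutual information $I(X;Y)$ and the key length.

**Theorem 2.** Fix $1\le M\le L$ and any sufficiently large constant $A$. As $\gamma\to\infty$, the following hold uniformly in $K$, with constants depending on $L$, $M$, and $A$.

1. If $K\ge AK_0$ and $\Delta\ge1$, then
$$\varepsilon^*=\Theta\Big(\big(\Delta^{(M-1)/2}e^{-\Delta}\big)^{M/(L-M+1)}\Big).$$
2. If $M\ge2$ and $A\le K\le AK_0$, then
$$-\log\varepsilon^*=\Theta\big(\gamma K^{-2/(M-1)}\big).$$

*Proof of 1).* Put $y=(\Delta^{\nu/2}e^{-\Delta})^{1/D}$, so that the claim is $\varepsilon^*=\Theta(y^M)$. We have
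$$(y/\sigma)^D=K\sigma^\nu\Delta^{\nu/2}. \tag{15}$$
The right side is at least $2^{-\nu}A$ if $\Delta\ge\frac14\log\gamma$, and at least $\gamma^{1/4}$ otherwise. So $y/\sigma$ exceeds any prescribed constant once $A$ and $\gamma$ are large.

It suffices to treat $\Delta\ge\Delta_0$ for a large constant $\Delta_0$. Indeed, for $1\le\Delta\le\Delta_0$, monotonicity in $K$ then gives $\varepsilon^*=\Theta(1)$.

For the upper bound, apply Proposition 3, part 2, with
$$N=\lceil A_1^{\nu/D}y/\sigma\rceil,\qquad J=\big\lceil1/(A_1N\sigma\sqrt\Delta)\big\rceil,$$
where $A_1$ is a large constant. By (15), $N^LJ^\nu\ge K$. We have $N\sigma=O(y)$, and $NJ\sigma\le2/(A_1\sqrt\Delta)$ for $\Delta\ge\Delta_0$. So the first term of (13) is $O(y^M)$. For large $A_1$, the second is at most $Ce^{-M\Delta}\le Cy^M$.

For the lower bound, apply Proposition 2 with
$$h=a_1\sigma\sqrt\Delta,\qquad\lambda=1/s=a_2y/\sigma,\qquad a_1^2=\frac1{128LD},$$
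where $a_2$ is a small constant. For large $A$ and $\Delta_0$, we have $\lambda\ge1$ and $\sigma\le h\le1/\lambda$. By (15),
$$K(\lambda h)^\nu=a_1^\nu a_2^{-D}\lambda^L .$$
For small $a_2$, this is at least $C_0e(2\lambda)^L$, so (8) holds. Moreover $e^{-64Lh^2/\sigma^2}=e^{-\Delta/(2D)}\ge y$ for $\Delta\ge\Delta_0$. Thus (9) gives $\varepsilon^*\ge cy^M$.

*Proof of 2).* In this range, $\gamma K^{-2/\nu}\ge A^{-2/\nu}\log\gamma$. Proposition 3, part 1, with $J=\lceil K^{1/\nu}\rceil$, gives the upper bound on $\varepsilon^*$.

For the lower bound, take $\lambda=s=1$ and $h=(2^LeC_0/K)^{1/\nu}$ in Proposition 2. Then (8) holds, and $\sigma\le h\le1$ for large $A$ and $\gamma$. By (9),
$$-\log\varepsilon^*\le C\log\gamma+C\gamma K^{-2/\nu}=O(\gamma K^{-2/\nu}).\qquad∎$$

### B. From Finite to Infinite Diversity

**Theorem 1 (Diversity-multiplexing tradeoff).** For all fixed $L,M\ge1$ and $0<r<L$,
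$$d^*(r)=\begin{cases}\infty,&r<M-1,\\[4pt] \dfrac{M(L-r)}{2(L-M+1)},&r\ge M-1.\end{cases}$$
This value is attained by explicit one-way protocols with perfect secrecy.

*Proof.* If $r\ge M-1$, then $M\le L$, and $K=\gamma^{r/2}\ge AK_0$ for large $\gamma$. Apply Theorem 2, part 1, with $\Delta=\frac{L-r}2\log\gamma$.

If $r<M-1$, let $\nu'=\min(M-1,L)>r$. Proposition 3, part 1, with $\nu'+1$ messages, gives $\varepsilon^*\le C\exp(-c\gamma^{1-r/\nu'})$. ∎

The formula has a geometric reading. Up to logarithms, the optimal cells are as thin as the jitter in $M-1$ directions, and have width $1/N$ in the other $D$ directions. So $K\approx\sigma^{-(M-1)}N^D$. Errors occur near a set of codimension $M$, so $\varepsilon\approx(N\sigma)^M$. Eliminating $N$ gives the tradeoff.

**Corollary 1.** Infinite diversity at multiplexing gain $r\in(0,L)$ is possible if and only if $M\ge\lfloor r\rfloor+2$. It is possible at every $r\in(0,L)$ if and only if $M\ge L+1$.

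**Corollary 2.** Fix $M\le L$. For large $\gamma$ and $C\gamma^{-M/2}\le\varepsilon\le c$, the largest key size with failure probability at most $\varepsilon$ satisfies
$$\log K=\frac L2\log\gamma-\frac{L-M+1}M\log\frac1\varepsilon-\frac{M-1}2\log\log\frac1\varepsilon+O(1).$$
The constants depend on $L$ and $M$.

*Proof.* The relation $y^M=\Theta(\varepsilon)$ reads $\Delta-\frac\nu2\log\Delta=\frac DM\log\frac1\varepsilon+O(1)$. Solving for $\Delta$ gives the formula. By (15), the assumption $\varepsilon\ge C\sigma^M$ puts these values of $K$ in the range of Theorem 2, part 1. Monotonicity in $K$ completes the proof. ∎

### C. The Failure Probability of Long Blocks

**Theorem 3.** For every $M$ there are $A,c,C>0$, depending only on $M$, with the following property on the circular frame. Let $N\ge2$ be an integer and $\Gamma=\gamma/N^2\ge2$. If $A\log\Gamma\le L\le\Gamma$, then
$$c\,(L/\Gamma)^{M/2}\le\varepsilon^*(L,M,N^L,\gamma)\le C\,(L/\Gamma)^{M/2}.$$

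*Proof.* The upper bound is Proposition 4. For the lower bound, take $h=\sigma$, $s=8/N$, and $\lambda=N\sqrt L/32$ in Proposition 2. Then $\sigma\le s$ and $\lambda\sigma=\sqrt{L/\Gamma}/32\le1$. Also
$$(1+1/s)^Le^{\lambda^2s^2}=\big((1+N/8)e^{1/16}\big)^L\le(2N/3)^L .$$
So (8) holds as soon as $(\lambda\sigma)^\nu\ge C_0(2/3)^L$. This follows from $L\ge A\log\Gamma$ for large $A$. ∎

In this regime, each additional public bit squares the failure probability, up to factors that depend only on $M$.

## VII. Examples of Short Protocols and Their Diversity

### A. Two Photons and One Public Bit

Let $L=M=2$. Alice computes
$$t_i=2\operatorname{dist}(NX_i,\mathbb Z),\qquad f=\max(t_1,t_2)-2\min(t_1,t_2),\qquad a=\lfloor4Jf\rfloor+1,$$
and sends the parity of $a$. If $a\le0$, she rounds both coordinates of $NX$ down. If $a\ge1$, she rounds the coordinate with the smaller $t_i$ to the nearest integer, and rounds the other one down. Her key consists of these two integers modulo $N$, together with $\lfloor a/2\rfloor\bmod2J$.

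The key is uniform on $2JN^2$ values and independent of the public bit. With $N$ and $J$ chosen as in Theorem 2, the diversity is $2-r$ for $1\le r<2$, which is optimal. By Proposition 1, a one-bit syndrome attains at most half of this.

### B. Four Photons

For $L=4$, Theorem 1 gives the following values.

| Messages $M$ | Infinite diversity for | $d^*(r)$ elsewhere | $d^*(3)$ |
|---|---|---|---|
| 1 | no $r$ | $(4-r)/8$ | $1/8$ |
| 2 | $r<1$ | $(4-r)/3$ | $1/3$ |
| 3 | $r<2$ | $3(4-r)/4$ | $3/4$ |
| 4 | $r<3$ | $2(4-r)$ | $2$ |
| 5 | all $r<4$ | — | $\infty$ |

At $r=3$, syndrome reconciliation has diversity at most $1/4$ with four messages, and at most $1/2$ with fifteen.

## VIII. Conclusions

We determined the diversity-multiplexing tradeoff of key agreement in the Gaussian-jitter model of TE-QKD, for every fixed block length and transcript size. Diversity is infinite exactly when the number of transcripts exceeds the multiplexing gain by more than one. Interaction does not improve the tradeoff. Reaching infinite diversity at all gains costs $\log_2(L+1)$ public bits, whereas syndrome reconciliation needs at least $L$.

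These results concern orders of magnitude. We have not optimized the constants, and those of the explicit protocol deteriorate quickly with $M$. The protocols use real-valued time tags on both sides. As in [1], [2], the eavesdropper has no side information, so a complete QKD system would still need privacy amplification.

## Appendix: Frame Borders

We show that Theorems 1 and 2, and hence their corollaries, also hold in the exact model of [2]. There $U$ is uniform on $[0,1)$, and the real numbers $U+Z_1$ and $U+Z_2$ are conditioned to lie in $[0,1)$. Let $\varphi$ be the $\mathcal N(0,2\sigma^2)$ density, with $\sigma\le1$. The joint density for one photon pair is
$$\pi(x,x')=\varphi(x-x')\,\frac{\mathbb P\big(\frac{x+x'}2+\frac\sigma{\sqrt2}G\in[0,1)\big)}{\mathbb P(\text{both frames are valid})},\qquad G\sim\mathcal N(0,1).$$
The fraction lies between two positive absolute constants, and so does the marginal density.

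*Achievability.* Both parties apply the marginal distribution function to each observation. This map is bi-Lipschitz and makes Alice's observation exactly uniform. So the protocols of Proposition 3 remain perfectly secret. The new joint density is at most $C^L$ times that of the circular model with jitter $C\sigma$. The error bounds therefore hold with different constants.

*Converse.* Start from the circular model with jitter $\sigma/2$, and let both parties apply $x\mapsto2\operatorname{dist}(x,\mathbb Z)$. The resulting density for one pair is
$$\sum_{m\in\mathbb Z}\big[\varphi(x-x'+2m)+\varphi(x+x'+2m)\big]\le C\varphi(x-x')\le C\pi(x,x').$$
Run a protocol for the exact model on these inputs. The probability of every event grows by a factor of at most $C^L$. Hence (10) and (11) hold with $\varepsilon$ replaced by $C^L\varepsilon$ and $K$ replaced by $K/C^L$. The proof of Proposition 2 then applies. For fixed $L$, these changes affect only the constants in Theorems 1 and 2.
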